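# A Short Proof of Global Convergence for Federated Policy Gradient under Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Labbi, Mangold, Tiapkin and Moulines proved that federated softmax policy gradient with local updates reaches a near-optimal policy in heterogeneous environments, with linear speed-up in the number of agents. We give a short, self-contained proof of their theorem. All the smoothness, heterogeneity and truncation estimates follow from Cauchy's inequality for the softmax with complex parameters. Local updates are controlled through their mean and variance alone. The analysis follows one agent's objective at a time, so it needs no Łojasiewicz inequality for the average objective. The resulting bound is at most the original one term by term, allows larger step sizes, and holds for each agent separately. The same argument gives the entropy-regularized rate.

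## 1 Introduction

In federated reinforcement learning (FRL), agents with different transition kernels train a common policy by alternating local updates with averaging on a server (Jin et al., 2022). Labbi et al. (2025, Theorem 4.2) obtained a last-iterate global convergence rate for the softmax policy gradient version of this scheme, `S-FedPG`. Our references to their numbered statements follow that preprint.

Their proof has two long parts. The first is an ascent lemma for federated averaging, which rests on fourth-moment estimates of the local drift. The second verifies the hypotheses of that lemma, with separate computations for the Hessian of the truncated return, the third derivative of the value, the gradient heterogeneity and the fourth moment of the estimator. We replace both parts. Our contributions are the following.

- **One estimate for all derivatives.** The expected reward at time $t$ stays bounded when the parameters have imaginary parts of size $(t+1)^{-1/2}$. Cauchy's inequality turns this into every derivative bound we need.
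- **An ascent lemma with second moments only.** We expand the local gradient around the mean of the local iterate. The linear term then has zero expectation, and the remainder is bounded by a variance.
- **One objective at a time.** We regard every agent's estimator as a biased gradient of one fixed agent's value. Heterogeneity and truncation become a single bias, and the guarantee holds for each agent.

**Table 1:** Ingredients of the two proofs.

| Step | Labbi et al. (2025) | This work |
|---|---|---|
| Local drift | Fourth moments, Burkholder's inequality, bounded gradients (C.1–C.3, E.8) | Mean and variance (Lemma 4.1) |
| Second and third derivatives | Explicit differentiation (E.2, G.7–G.9) | Cauchy's inequality (Lemma B.1) |
| Gradient heterogeneity | Perturbation of values and occupancies (E.6, G.4–G.6) | Lemma B.1 |
| Truncation bias | Cited (D.7) | Lemma B.1 |
| Łojasiewicz inequality for the average | Relaxed form (D.10) | Not needed |

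Section 2 reviews earlier work and Section 3 fixes the setting. The results are stated in Section 4. Appendices A and B contain the whole proof of the main theorem, and Appendix C treats regularization.

## 2 Related Work

**Policy Gradient Methods.** The non-uniform Łojasiewicz inequality for softmax policies is due to Mei et al. (2020), and we include their proof. Our variance bound is the martingale argument of Papini et al. (2022) and Yuan et al. (2022). The latter also obtained, by real-variable computations, smoothness and truncation bounds of the same order as ours. Working in a complex region where a partition function has no zeros is a classical device (see Barvinok, 2016), but we know of no earlier use of it for these estimates.

**Federated Reinforcement Learning.** For heterogeneous dynamics, Wang et al. (2024) proved convergence to stationary points. Wang et al. (2023) gave per-agent guarantees, up to a heterogeneity bias, for linear-quadratic control. The closest work is Labbi et al. (2025). Its conference version (Labbi et al., 2026) adds heterogeneous rewards and still uses bounded gradients and fourth moments. We keep their outline of an ascent inequality followed by a scalar recursion. Our variance recursion, polarization step and shift of the scalar recursion are streamlined forms of steps in their Lemmas C.2, C.3 and D.11. We assume none of their results.

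**Federated Averaging.** Yuan and Ma (2020) and Glasgow et al. (2022) showed, under fourth-moment assumptions, that third-order smoothness reduces the cost of local steps. The idea of following the mean of the local iterates comes from the "iterate bias" of Glasgow et al. (2022). Wang et al. (2022) separate this bias from the variance of a round for strongly convex objectives. Chayti et al. (2021) treat collaborators' gradients as biased gradients of one user's objective, without local steps; see also Ajalloeian and Stich (2020).

## 3 Heterogeneous Federated Reinforcement Learning

**Problem setting.** Agent $c\in[M]$ acts in an MDP $(\mathcal S,\mathcal A,\gamma,\mathsf P_c,\mathsf r,\rho)$ with finite state and action spaces, rewards in $[0,1]$, and initial distribution $\rho$. Only the kernel $\mathsf P_c$ depends on the agent. Put $\tau:=1/(1-\gamma)$. For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$, define

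$$
\pi_\theta(a|s):=\frac{e^{\theta(s,a)}}{\sum_{a'}e^{\theta(s,a')}},\qquad
J_c(\theta):=\mathbb E\sum_{t\ge0}\gamma^t\,\mathsf r(S^t,A^t)\in[0,\tau], \tag{1}
$$

where the trajectory follows $\pi_\theta$ in the MDP of agent $c$. Let $J_c^\star:=\sup_\theta J_c(\theta)$. As in Labbi et al. (2025), the objective $J:=\frac1M\sum_cJ_c$ is compared with $J^\star:=\frac1M\sum_cJ_c^\star$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norms it induces on multilinear maps. For a random vector, $\operatorname{Var}X:=\mathbb E\|X-\mathbb EX\|^2=\min_x\mathbb E\|X-x\|^2$.

## 4 Convergence of Federated Policy Gradient Methods

We work under the two assumptions of Labbi et al. (2025).

**A-1.** *$\|\mathsf P_c(\cdot|s,a)-\mathsf P_{c'}(\cdot|s,a)\|_1\le\varepsilon_{\mathsf P}$ for all $c,c',s,a$.*

**A-2.** *$\rho(s)>0$ for all $s$.*

### 4.1 General FedPG framework

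Fix $\theta^0$. In round $r$, every agent takes $H$ steps of size $\eta>0$, and the server averages the results:

$$
\theta_c^{r,0}=\theta^r,\qquad
\theta_c^{r,h+1}=\theta_c^{r,h}+\eta\,\hat g_c(\theta_c^{r,h}),\qquad
\theta^{r+1}=\frac1M\sum_{c=1}^M\theta_c^{r,H}. \tag{2}
$$

Each call to the estimator $\hat g_c$ uses fresh, independent randomness. Its mean is $g_c(\theta):=\mathbb E\,\hat g_c(\theta)$.

**Lemma 4.1 (Ascent lemma).** *Let $f$ and $g_1,\dots,g_M$ be twice continuously differentiable. Suppose that, everywhere and for every $c$,*

$$
\|\nabla^2f\|\le L_2,\quad \|\nabla g_c\|\le L_2,\quad \|\nabla^2g_c\|\le L_3,\quad \|g_c-\nabla f\|\le\beta,\quad \operatorname{Var}\hat g_c\le\sigma^2. \tag{3}
$$

*If $\eta HL_2\le1/3$, then*

$$
\mathbb E[f(\theta^{r+1})\mid\theta^r]\ge f(\theta^r)+\frac{\eta H}{4}\Big(\|\nabla f(\theta^r)\|^2-\mathcal E^2\Big),
$$

*where $\mathcal E:=2\sigma\sqrt{\eta L_2/M}+3L_3\eta^2(H-1)\sigma^2+3\beta$.*

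The proof is in Appendix A. The function $f$ need not be the average objective, and we will take $f=J_c$. Heterogeneity then enters through $\beta$ even when $H=1$. This loses nothing in the final rate, since the heterogeneity term of the original theorem is also present when $H=1$.

### 4.2 Analysis of `S-FedPG`

In `S-FedPG`, $\hat g_c(\theta)$ is the average, over $B$ independent trajectories of $\pi_\theta$ in the MDP of agent $c$, of

$$
\sum_{t=0}^{T-1}\gamma^t\,\Psi_t\,\mathsf r(S^t,A^t),\qquad \Psi_t:=\sum_{\ell=0}^t\nabla\log\pi_\theta(A^\ell|S^\ell). \tag{4}
$$

**Lemma 4.2 (Regularity).** *Assume A-1, and let $f$ be any one of $J_1,\dots,J_M$. Then (3) holds with*

$$
L_2=8\tau^2,\quad L_3=54\sqrt2\,\tau^{5/2},\quad
\beta=2\tau\gamma^T\sqrt{T+\tau}+2\sqrt2\,\tau^{5/2}\varepsilon_{\mathsf P},\quad \sigma^2=\tau^3/B.
$$

Let $d_c^\theta(s):=(1-\gamma)\sum_t\gamma^t\,\mathbb P(S^t=s)$ be the occupancy measure of $\pi_\theta$ for agent $c$. It is positive under A-2. Let $a_c^\star:\mathcal S\to\mathcal A$ be an optimal deterministic policy for this agent, with occupancy measure $d_c^\star$. The Łojasiewicz coefficient of Mei et al. (2020) is

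$$
\mu_c(\theta):=\frac1{2|\mathcal S|}\,\min_s\pi_\theta(a_c^\star(s)|s)^2\,\big\|d_c^\star/d_c^\theta\big\|_\infty^{-2}.
$$

The rate contains four error terms, caused respectively by noise, local steps, truncation and heterogeneity:

$$
e_1:=4\tau^{5/2}\sqrt{\frac{\eta}{MB}},\quad
e_2:=\frac{162\,\tau^{11/2}\eta^2(H-1)}{B},\quad
e_3:=5\tau\gamma^T\sqrt{T+\tau},\quad
e_4:=6\tau^{5/2}\varepsilon_{\mathsf P}.
$$

**Theorem 4.3 (Convergence rate of `S-FedPG`).** *Assume A-1 and A-2, and let $\eta H\le1/(24\tau^2)$ and $\mu\in(0,1)$. Let $c$ be an agent such that $\mu_c(\theta^r)\ge\mu$ almost surely for all $r<R$. Then, with $\Delta_c:=J_c^\star-J_c(\theta^0)$,*

$$
J_c^\star-\mathbb EJ_c(\theta^R)\le\frac{\Delta_c}{1+R\Delta_c\,\eta H\mu/2}+\frac{e_1+e_2+e_3+e_4}{\sqrt\mu}. \tag{5}
$$

*If every agent satisfies this condition, then, with $\Delta:=J^\star-J(\theta^0)$,*

$$
J^\star-\mathbb EJ(\theta^R)\le\frac{\Delta}{1+R\Delta\,\eta H\mu/2}+\frac{e_1+e_2+e_3+e_4}{\sqrt\mu}. \tag{6}
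$$

This contains Theorem 4.2 of Labbi et al. (2025). That theorem assumes the bound on $\mu_c(\theta^r)$ for all $c$ and $r$, together with $\eta H\le1/(592\tau^3)$, $T\ge4\tau^2$ and $MB\ge\tau$. With explicit constants (their Corollary D.13), its right-hand side is

$$
\frac{\Delta}{1+R\Delta\eta H\mu/4}+\frac1{\sqrt\mu}\left(25\tau^{7/2}\sqrt{\frac\eta{MB}}+\frac{2\cdot7^8\tau^8\eta^2\sqrt{H(H-1)}}{B}+13\tau T\gamma^T+10\tau^3\varepsilon_{\mathsf P}\right).
$$

Their hypotheses imply ours, and each term of (6) is at most the corresponding term above. For $e_3$, this holds because $5\sqrt{T+\tau}\le13T$ when $T\ge\tau$.

**Corollary 4.4 (Sample and communication complexity).** *Let $\epsilon\in(0,\tau]$ satisfy $\epsilon\ge5e_4/\sqrt\mu$. Choose $T$ such that $e_3\le\epsilon\sqrt\mu/5$, and set*

$$
H=\Big\lceil\max\Big(\frac{17\tau^3}{\mu MB\epsilon^2},\frac{2\tau^{3/2}}{\sqrt\mu B\epsilon}\Big)\Big\rceil,\qquad
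\eta=\frac1{24\tau^2H},\qquad R=\Big\lceil\frac{240\tau^2}{\mu\epsilon}\Big\rceil.
$$

*Under the hypotheses of (6), $J^\star-\mathbb EJ(\theta^R)\le\epsilon$. Up to an absolute constant, the number of trajectories per agent is*

$$
RHB\lesssim\max\Big(\frac{\tau^2B}{\mu\epsilon},\ \frac{\tau^5}{\mu^2M\epsilon^3},\ \frac{\tau^{7/2}}{\mu^{3/2}\epsilon^2}\Big).
$$

The middle term gives the linear speed-up. The results of this subsection are proved in Appendix B.

### 4.3 Analysis of `RS-FedPG`

The regularized algorithm replaces $\mathsf r$ by $\mathsf r_\theta(s,a):=\mathsf r(s,a)-\lambda\log\pi_\theta(a|s)$ in (1) and (4), where $\lambda>0$. Denote the resulting local objective by $\tilde J_c$ and its supremum by $\tilde J_c^\star$. Put $K:=1+\lambda(3+\log|\mathcal A|)$.

**Theorem 4.5 (Convergence rate of `RS-FedPG`).** *Assume A-1, and let $\eta H\le1/(24K\tau^2)$ and $\mu\in(0,1)$. Suppose that $\|\nabla\tilde J_c(\theta^r)\|^2\ge2\mu(\tilde J_c^\star-\tilde J_c(\theta^r))$ almost surely for all $r<R$. Then*

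$$
\tilde J_c^\star-\mathbb E\tilde J_c(\theta^R)\le\Big(1-\frac{\eta H\mu}2\Big)^R\big(\tilde J_c^\star-\tilde J_c(\theta^0)\big)+\frac{\big(\sqrt3K^{3/2}e_1+3K^3e_2+Ke_3+Ke_4\big)^2}{\mu}.
$$

Labbi et al. (2025) assume that the coefficient in this gradient inequality, supplied by Mei et al. (2020, Lemma 15), stays above $\mu$ for every agent. For $|\mathcal A|\ge2$ we have $K\le6(1+\lambda\log|\mathcal A|)$. Averaging over $c$ therefore recovers their regularized rate (their Corollary E.13) up to absolute constants. The proof is in Appendix C.

## 5 Conclusion

The global rate of federated softmax policy gradient follows from a bound on the complex softmax, a mean–variance analysis of one round, and the Łojasiewicz inequality of a single agent. Like the original theorem, ours assumes a lower bound on the Łojasiewicz coefficient along the iterates. We have not revisited the separation of policy classes or the bit-level parameterization of Labbi et al. (2025), which are separate results.

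## A Ascent lemma

*Proof of Lemma 4.1.* Condition on $\theta^r=\theta$. Write $\theta_c^h:=\theta_c^{r,h}$ and $G:=\nabla f(\theta)$.

**Bounding the variance.** The map $\phi(x)=x+\eta g_c(x)$ is $(1+\eta L_2)$-Lipschitz. Hence $\operatorname{Var}\phi(X)\le\mathbb E\|\phi(X)-\phi(\mathbb EX)\|^2\le(1+\eta L_2)^2\operatorname{Var}X$. By the law of total variance,

$$
\operatorname{Var}\theta_c^{h+1}\le(1+\eta L_2)^2\operatorname{Var}\theta_c^h+\eta^2\sigma^2.
$$

We have $(1+\eta L_2)^{2H}\le e^{2/3}<2$, and the agents are independent within the round. Therefore

$$
\operatorname{Var}\theta_c^h\le2h\eta^2\sigma^2\quad(h\le H),\qquad \operatorname{Var}\theta^{r+1}\le2H\eta^2\sigma^2/M. \tag{7}
$$

**Bounding the mean.** For $0\le h<H$, put $w_c^h:=\mathbb E\,g_c(\theta_c^h)$, and let $D:=\max_{c,h}\|w_c^h-G\|$. The mean iterate $m:=\mathbb E\theta_c^h=\theta+\eta\sum_{\ell<h}w_c^\ell$ lies within distance $\eta H(\|G\|+D)$ of $\theta$. In the Taylor expansion of $g_c(\theta_c^h)$ at $m$, the linear term has mean zero, so $\|w_c^h-g_c(m)\|\le\frac{L_3}2\operatorname{Var}\theta_c^h$. Consequently,

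$$
\begin{aligned}
\|w_c^h-G\|&\le\|w_c^h-g_c(m)\|+\|g_c(m)-g_c(\theta)\|+\|g_c(\theta)-G\|\\
&\le L_3\eta^2(H-1)\sigma^2+\tfrac13(\|G\|+D)+\beta .
\end{aligned}
$$

Set $b:=L_3\eta^2(H-1)\sigma^2+\beta$. Maximizing over $c$ and $h$ gives $D\le(\|G\|+3b)/2$, and so $D^2\le(\|G\|^2+9b^2)/2$.

**Conclusion.** Let $w$ be the average of all the $w_c^h$. Then $\mathbb E\theta^{r+1}=\theta+\eta Hw$ and $\|w-G\|\le D$. We use the smoothness of $f$, followed by (7), $\eta HL_2\le1$ and the identity $2\langle G,w\rangle-\|w\|^2=\|G\|^2-\|w-G\|^2$:

$$
\begin{aligned}
\mathbb Ef(\theta^{r+1})-f(\theta)
&\ge\eta H\langle G,w\rangle-\frac{L_2}2\Big(\eta^2H^2\|w\|^2+\operatorname{Var}\theta^{r+1}\Big)\\
&\ge\frac{\eta H}2\big(\|G\|^2-D^2\big)-\frac{L_2H\eta^2\sigma^2}M\\
&\ge\frac{\eta H}4\Big(\|G\|^2-9b^2-\frac{4\eta L_2\sigma^2}M\Big).
\end{aligned}
$$

Finally, $9b^2+4\eta L_2\sigma^2/M\le\mathcal E^2$. □

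## B Analysis of `S-FedPG`

### B.1 Regularity and the local Łojasiewicz inequality

Let $u_{c,t}(\theta):=\mathbb E\,\mathsf r(S^t,A^t)$ be the expected reward of agent $c$ at time $t$. Differentiating this finite sum over paths gives $\nabla u_{c,t}=\mathbb E[\Psi_t\,\mathsf r(S^t,A^t)]$. Thus

$$
J_c=\sum_{t\ge0}\gamma^tu_{c,t},\qquad g_c=\sum_{t<T}\gamma^t\nabla u_{c,t}. \tag{8}
$$

**Lemma B.1.** *Assume A-1. For all agents $c,c'$, all $t\ge0$ and all $k\ge1$, we have everywhere*

$$
\|\nabla^ku_{c,t}\|\le2k^k(t+1)^{k/2},\qquad
\|\nabla u_{c,t}-\nabla u_{c',t}\|\le2\varepsilon_{\mathsf P}(t+1)^{3/2}.
$$

*Proof.* Let $z\in\mathbb C^{\mathcal S\times\mathcal A}$ satisfy $\|\operatorname{Im}z\|_\infty\le y<\pi/2$. For every state $s$,

$$
\operatorname{Re}\sum_ae^{z(s,a)}\ge\cos y\,\sum_a|e^{z(s,a)}|>0.
$$

The softmax $\pi_z$ is therefore holomorphic on $\{\|\operatorname{Im}z\|_\infty<\pi/2\}$, and $\sum_a|\pi_z(a|s)|\le1/\cos y$.

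Consider the linear maps

$$
(\Pi_zq)(s):=\sum_a\pi_z(a|s)q(s,a),\qquad(\mathsf P_cv)(s,a):=\sum_{s'}\mathsf P_c(s'|s,a)v(s').
$$

With respect to supremum norms, $\Pi_z$, $\mathsf P_c$ and $\mathsf P_c-\mathsf P_{c'}$ have norms at most $1/\cos y$, $1$ and $\varepsilon_{\mathsf P}$. The formula

$$
u_{c,t}(z)=\rho^\top(\Pi_z\mathsf P_c)^t\,\Pi_z\mathsf r \tag{9}
$$

extends $u_{c,t}$ holomorphically and contains $t+1$ factors $\Pi_z$. Choose $y=(t+1)^{-1/2}$. By Bernoulli's inequality, $(\cos y)^{t+1}\ge(1-y^2/2)^{t+1}\ge1/2$. Hence, for $\|\operatorname{Im}z\|_\infty\le y$,

$$
|u_{c,t}(z)|\le2,\qquad|u_{c,t}(z)-u_{c',t}(z)|\le2t\varepsilon_{\mathsf P}. \tag{10}
$$

The second bound comes from replacing the $t$ factors $\mathsf P_c$ by $\mathsf P_{c'}$ one at a time.

Let $F$ be $u_{c,t}$ or $u_{c,t}-u_{c',t}$. Take a real $\theta$ and real unit vectors $v_1,\dots,v_k$. On the polydisc $|\zeta_j|\le y/k$, the point $z=\theta+\sum_j\zeta_jv_j$ satisfies $\|\operatorname{Im}z\|_\infty\le y$. Cauchy's inequality in each variable $\zeta_j$ gives

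$$
|\nabla^kF(\theta)[v_1,\dots,v_k]|\le(k/y)^k\sup_{\|\operatorname{Im}z\|_\infty\le y}|F(z)|.
$$

Both claims now follow from (10). □

*Proof of Lemma 4.2.* Let $N$ be geometric, with $\mathbb P(N=t+1)=\gamma^t/\tau$ for $t\ge0$. Then $\mathbb EN=\tau$, $\mathbb EN^2\le2\tau^2$ and $\sum_t\gamma^t(t+1)^p=\tau\,\mathbb EN^p$. By Cauchy–Schwarz, $\mathbb EN^{1/2}\le\tau^{1/2}$ and $\mathbb EN^{3/2}\le\sqrt2\,\tau^{3/2}$.

**Smoothness.** The bounds of Lemma B.1 are uniform and summable against $\gamma^t$, so we may differentiate (8) term by term. With $k=2$, both $\|\nabla^2J_c\|$ and $\|\nabla g_c\|$ are at most $8\tau\,\mathbb EN=L_2$. With $k=3$, we get $\|\nabla^2g_c\|\le54\tau\,\mathbb EN^{3/2}\le L_3$.

**Bias.** For any two agents $c$ and $c'$,

$$
\begin{aligned}
\|g_{c'}-\nabla J_c\|&\le\sum_{t\ge T}\gamma^t\|\nabla u_{c,t}\|+\sum_{t<T}\gamma^t\|\nabla u_{c',t}-\nabla u_{c,t}\|\\
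&\le2\tau\gamma^T\,\mathbb E\sqrt{T+N}+2\varepsilon_{\mathsf P}\,\tau\,\mathbb EN^{3/2}\le\beta.
\end{aligned}
$$

**Variance.** Given the trajectory up to $S^\ell$, the score $\nabla\log\pi_\theta(A^\ell|S^\ell)$ is the coordinate vector indexed by $(S^\ell,A^\ell)$ minus its conditional mean. The scores are thus martingale differences with second moments at most $1$, so $\mathbb E\|\Psi_t\|^2\le t+1$. By Minkowski's inequality, the estimator (4) has $L^2$ norm at most $\tau\,\mathbb EN^{1/2}\le\tau^{3/2}$. The average of $B$ independent copies has variance at most $\tau^3/B$. □

**Lemma B.2 (Mei et al., 2020, Lemma 8).** *Under A-2, $\|\nabla J_c(\theta)\|^2\ge2\mu_c(\theta)\,(J_c^\star-J_c(\theta))^2$.*

*Proof.* Let $\mathrm{Adv}(s,a)=Q^{\pi_\theta}(s,a)-V^{\pi_\theta}(s)$ be the advantage function for agent $c$. The performance-difference identity (Kakade and Langford, 2002) states that the return of a stationary policy $\pi$ with occupancy measure $d$ equals

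$$
J_c(\theta)+\tau\sum_sd(s)\sum_a\pi(a|s)\,\mathrm{Adv}(s,a).
$$

The inner sum vanishes at $\pi=\pi_\theta$. Taking $\pi=\pi_{\theta'}$ and differentiating at $\theta'=\theta$ therefore gives $\partial J_c/\partial\theta(s,a)=\tau d_c^\theta(s)\pi_\theta(a|s)\mathrm{Adv}(s,a)$. Taking for $\pi$ the optimal policy $a_c^\star$ gives

$$
0\le J_c^\star-J_c(\theta)\le\sum_s\frac{d_c^\star(s)}{d_c^\theta(s)\,\pi_\theta(a_c^\star(s)|s)}\cdot\frac{\partial J_c(\theta)}{\partial\theta(s,a_c^\star(s))}\le\frac{\|\nabla J_c(\theta)\|}{\sqrt{2\mu_c(\theta)}},
$$

where the last step is Cauchy–Schwarz. □

### B.2 Convergence rate and complexity

*Proof of Theorem 4.3.* Put

$$
\delta_r:=J_c^\star-\mathbb EJ_c(\theta^r)\in[0,\tau],\qquad\kappa:=\eta H\mu/2,\qquad\nu:=(e_1+e_2+e_3+e_4)/\sqrt\mu.
$$

We may assume $\nu\le\tau$, since otherwise both claims are trivial. Apply Lemma 4.1 to $f=J_c$. The constants of Lemma 4.2 give $\eta HL_2\le1/3$ and $\mathcal E\le\sqrt2\,(e_1+e_2+e_3+e_4)$, that is, $\mathcal E^2\le2\mu\nu^2$. For $r<R$, Lemma B.2 and Jensen's inequality give $\mathbb E\|\nabla J_c(\theta^r)\|^2\ge2\mu\delta_r^2$. Therefore $\delta_{r+1}\le\delta_r-\kappa(\delta_r^2-\nu^2)$, or equivalently

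$$
\delta_{r+1}-\nu\le(\delta_r-\nu)\big(1-\kappa(\delta_r+\nu)\big).
$$

The last factor lies in $[0,1]$ because $2\kappa\tau\le1$. Hence $x_r:=\max(\delta_r-\nu,0)$ satisfies

$$
x_{r+1}\le x_r(1-\kappa x_r)\le\varphi_\kappa(x_r),\qquad\text{where }\varphi_\kappa(x):=\frac{x}{1+\kappa x}.
$$

The maps $\varphi_\kappa$ are increasing on $[0,\infty)$, and $\varphi_\kappa\circ\varphi_{\kappa'}=\varphi_{\kappa+\kappa'}$. Since $x_0\le\Delta_c$, we obtain $\delta_R\le\varphi_{R\kappa}(\Delta_c)+\nu$, which is (5). Averaging over $c$ and using the concavity of $\varphi_{R\kappa}$ gives (6). □

*Proof of Corollary 4.4.* With $\eta H=1/(24\tau^2)$, the first term of (6) is at most $48\tau^2/(R\mu)$. Moreover, $e_1^2=2\tau^3/(3HMB)$ and $e_2\le9\tau^{3/2}/(32HB)$. The stated choices make each of the five terms of (6) at most $\epsilon/5$. Multiplying $R$, $H$ and $B$ gives the number of trajectories. □

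## C Analysis of `RS-FedPG`

*Proof of Theorem 4.5.* We show that Lemma 4.2 holds for the regularized problem with constants $KL_2$, $KL_3$, $K\beta$ and $3K^2\sigma^2$. Identity (8) remains valid, because the additional term $\mathbb E\,\nabla\mathsf r_\theta(S^t,A^t)$ is a multiple of the mean of a score, which is zero.

**Smoothness and bias.** Let $\|\operatorname{Im}z\|_\infty\le y\le1$. Using the principal logarithm, extend $\log\pi_z(a|s)$ holomorphically as $z(s,a)-\operatorname{Log}\sum_{a'}e^{z(s,a')}$. Fix $s$, and set $p:=\pi_{\operatorname{Re}z}(\cdot|s)$ and $\omega:=\sum_ap(a)e^{i\operatorname{Im}z(s,a)}$. Then $1/2\le\cos y\le|\omega|\le1$ and $|\arg\omega|\le1$. It follows that $|\pi_z(a|s)|\le p(a)/\cos y$ and

$$
|\log\pi_z(a|s)|=|\log p(a)+i\operatorname{Im}z(s,a)-\operatorname{Log}\omega|\le3-\log p(a).
$$

The entropy of $p$ is at most $\log|\mathcal A|$, so $\|\Pi_z\mathsf r_z\|_\infty\le K/\cos y$. The reward enters (9) only through this factor. The bounds (10), and with them $L_2$, $L_3$ and $\beta$, are therefore multiplied by $K$.

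**Variance.** For $A\sim p$ and $x\ge0$, we have $\mathbb P(-\log p(A)>\log|\mathcal A|+x)\le e^{-x}$. Thus $\log p(A)$ has $L^2$ norm at most $\log|\mathcal A|+\sqrt2$. Given the trajectory up to $S^t$, the reward $\mathsf r_\theta(S^t,A^t)$ consequently has second moment at most $K^2$.

Also $\|\Psi_t\|\le\|\Psi_{t-1}\|+\sqrt2$, where $\Psi_{-1}=0$. Hence $\Psi_t\,\mathsf r_\theta(S^t,A^t)$ has $L^2$ norm at most $K(\sqrt t+\sqrt2)\le K\sqrt{3(t+1)}$. Minkowski's inequality gives the variance bound $3K^2\tau^3/B$.

**Conclusion.** Lemma 4.1 now applies to $f=\tilde J_c$, with

$$
\mathcal E\le\sqrt2\,\big(\sqrt3K^{3/2}e_1+3K^3e_2+Ke_3+Ke_4\big).
$$

For $\delta_r:=\tilde J_c^\star-\mathbb E\tilde J_c(\theta^r)$, it yields $\delta_{r+1}\le(1-\eta H\mu/2)\,\delta_r+\eta H\mathcal E^2/4$. Summing the geometric series gives $\delta_R\le(1-\eta H\mu/2)^R\delta_0+\mathcal E^2/(2\mu)$. □
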